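\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\PI}{PInvMMST$_{WSH}$}

\title{A Subcubic Strongly Polynomial Algorithm for the Partial Inverse Min-Max Spanning Tree Problem under the Weighted Sum Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a simple connected weighted graph with $n$ vertices and $m$ edges, and let $F$ be a forest of $G$. The partial inverse min-max spanning tree problem asks for the cheapest change of weights, within given bounds, that puts $F$ inside a min-max spanning tree. Under the weighted sum Hamming distance, Dong, Li and Kong solved it in $O(n^4)$ time. With the recent linear-time minimum cut algorithms their method takes $O(mn)$ time, which is cubic on dense graphs. We give a deterministic strongly polynomial algorithm that, for arbitrary real data and every fixed $\varepsilon>0$, uses
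\[
O\bigl(n^{\varepsilon}\min\{n^{(\omega+3)/2},\ n^2+mn^{(\omega+1)/4}\}\bigr)
\]
arithmetic operations, where $\omega$ is the exponent of matrix multiplication. By the recent bound $\omega\le 9/4$, this is $O(n^{2.625+\varepsilon})$.
\end{abstract}

\section{Introduction}

In a partial inverse optimization problem, part of a solution is prescribed, and the parameters must be adjusted at least cost so that this part extends to an optimal solution. When the whole solution is prescribed we obtain an inverse problem, such as the inverse shortest path problem of Burton and Toint \cite{BT}. The cost is usually a norm or a Hamming distance. Under the weighted sum Hamming distance, each parameter has a fixed price, which is paid if the parameter is changed at all.

For minimum spanning trees, the complexity depends on the permitted changes. Cai et al.\ \cite{CDYZ} gave a polynomial algorithm for the partial inverse problem when no weight may increase. The general problem under the weighted sum Hamming distance is APX-hard \cite{LSHB}.

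A min-max spanning tree is a spanning tree whose largest edge weight is as small as possible. Its partial inverse problem, PInvMMST, was solved in polynomial time under the $l_1$-norm by Tayyebi and Sepasian \cite{TS}, and under the bottleneck Hamming distance by Dong et al.\ \cite{DLY}. Dong, Li and Kong \cite{DLK} recently treated the weighted sum Hamming distance; we call this problem \PI. Put $k=|F|+1\le n$. They reduced the problem to at most $k$ minimum cut problems and obtained the bound $O(n^4)$. A minimum cut can be found deterministically in near-linear time \cite{HLRW}, and now in linear time \cite{GH,Sun}. Their algorithm therefore runs in $O(km)$ time, the best bound we know from the literature. On dense graphs with a large forest this is cubic, and faster individual cut computations cannot improve it.

We solve the $k$ cut problems together, using
\begin{equation}\label{eq:main}
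O\bigl(n^{\varepsilon}\min\{n^2k^{(\omega-1)/2},\ nk+mn^{1/2}k^{(\omega-1)/4}\}\bigr)
\end{equation}
arithmetic operations on a simple graph, for every fixed $\varepsilon>0$. The algorithm is deterministic and strongly polynomial, and it makes no assumption on the size of the weights or costs. The bound $\omega<2.3714$ of \cite{ADV} gives $O(n^{2.686})$, and the bound $\omega\le9/4$ of \cite{OAI,Pass} gives the last row of Table \ref{tab}. The gain over $O(km)$ is polynomial when $k=\Theta(n)$ and $m\ge n^{1+\Omega(1)}$, and also when $m=\Theta(n^2)$ and $k\ge n^{\Omega(1)}$. For small forests in sparse graphs, $O(km)$ remains the better bound.

\begin{table}[htbp]
\centering
\caption{Strongly polynomial bounds for \PI\ on simple graphs}\label{tab}
\begin{tabular}{lccc}
\toprule
 & in $n$ & in $n$ and $m$ & in $n$ and $k$\\
\midrule
Dong, Li and Kong \cite{DLK} & $O(n^4)$ & $O(n^4)$ & $O(n^3k)$\\
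\cite{DLK} with \cite{GH,Sun} & $O(n^3)$ & $O(mn)$ & $O(n^2k)$\\
This paper, with $\omega\le 9/4$ & $O(n^{21/8+\varepsilon})$ & $O(n^{2+\varepsilon}+mn^{13/16+\varepsilon})$ & $O(n^{2+\varepsilon}k^{5/8})$\\
\bottomrule
\end{tabular}
\end{table}

The difficulty comes from very cheap edges. They can be ignored when looking for near-minimum cuts, but they may decide which of these cuts is minimum, and we cannot afford to read them $k$ times. We first use the other edges to confine each minimum cut to the intervals of a few vertex orders. Matrix products shared by many cut problems then give the exact capacities of a sparse set of intervals. These values identify a small part of the adjacency matrix, and only that part has to be read to finish the search.

Several ingredients come from earlier work. The vertex orders are those of Gholami et al.\ \cite{GH} and Sun \cite{Sun}. The monotonicity of interval cuts was used by Mukhopadhyay and Nanongkai \cite{MN}, and by Dory et al.\ \cite{DEMN} to divide a search among tree fragments. Kenneth-Mordoch and Krauthgamer \cite{KK} reuse a tree packing over many updates and search it with a dynamic cut oracle; Lemma \ref{lem:direct} follows the same idea. Contracting heavy edges and ignoring light ones at each scale is as in Bencz\'ur and Karger \cite{BK}, and recursive contraction over time is as in Eppstein \cite{Epp}. The balance between matrix products and direct work inside buckets is modeled on Matou\v{s}ek's dominance algorithm \cite{Mat}. Our contribution is to share matrix products among different cut problems (Lemmas \ref{lem:cells} and \ref{lem:batch}), and to combine this with contraction to obtain \eqref{eq:main}.

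Section \ref{sec:pre} defines the problem and states the known results we use. Section \ref{sec:orders} constructs the vertex orders. Section \ref{sec:alg} solves the cut problem restricted to one order, and then gives the algorithm for \PI. Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

Throughout, $G=(V,E)$ is simple and connected, $n=|V|\ge2$ and $m=|E|$. The forest $F$ is nonempty, and $k=|F|+1\le n$. The notation $\Ot$ hides powers of $\log n$.

\begin{definition}
An instance of \textbf{\PI} consists of $G$, $F$, real weights $w$, positive costs $c$, and nonnegative bounds $l,u$ on the edges. A weight function $w'$ is \emph{feasible} if
\begin{enumerate}
\item[(1)] some min-max spanning tree for $w'$ contains $F$;
\item[(2)] $w(e)-l(e)\le w'(e)\le w(e)+u(e)$ for all $e\in E$.
\end{enumerate}
The task is to find a feasible $w'$ minimizing $\sum_{e:\,w'(e)\ne w(e)}c(e)$, or to report that none exists.
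\end{definition}

Time is the number of operations. An operation is an addition, subtraction or comparison of reals, a multiplication of a real by a rational of $O(\log n)$ bits, or a word operation on $O(\log n)$-bit indices. There is no operation that rounds a real or extracts its digits.

Fix a rational $\tau$ with $\omega<\tau\le3$; in particular $\tau>2$. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$. Hence a fixed bilinear scheme with rational coefficients, applied recursively, multiplies two $N\times N$ matrices in $O(N^\tau)$ arithmetic operations \cite[Chapter 15]{BCS}. One of our two factors will always be a 0--1 matrix. The recursion has depth $O(\log n)$, so every multiplication in it is by a rational of $O(\log n)$ bits.

A \emph{cut} is a nonempty proper subset $S$ of $V$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $d(S)=\sum_{e\in\delta(S)}d(e)$ for its capacity under $d$. For a partition $\QQ$ of $V$, the quotient $G/\QQ$ is obtained by contracting the parts, deleting loops, and merging parallel edges by adding their capacities.

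Let $\underline w=\max_{e\in F}(w(e)-l(e))$. Let $p_1\le\dots\le p_k$ be the sorted list of $\underline w$ and the numbers $\max\{w(e),\underline w\}$ for $e\in F$. Put $M=2\sum_{e\in E}c(e)$, and for each index $t$ define
\[
a_t=\sum_{e\in F:\,w(e)>p_t}c(e),\qquad
d_t(e)=\begin{cases}
0,& p_t\le w(e),\\
c(e),& w(e)<p_t\le w(e)+u(e),\\
M,& w(e)+u(e)<p_t.
\end{cases}
\]
Let $\lambda_t$ be the minimum capacity of a cut under $d_t$. The next theorem is the reduction of \cite{DLK}. We include a proof in our notation.

\begin{theorem}[\cite{DLK}]\label{thm:red}
The instance is feasible if and only if $\lambda_t<M$ for some $t$. Let $t$ minimize $a_t+\lambda_t$ among these indices, and let $S$ be a minimum cut for $d_t$. Then the optimal value is $a_t+\lambda_t$, and it is attained by
\begin{equation}\label{eq:sol}
w^*(e)=\begin{cases}
p_t,& \text{if } e\in F,\ w(e)>p_t,\ \text{ or if } e\in\delta(S),\ w(e)<p_t,\\
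w(e),&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Write $w'(F)=\max_{e\in F}w'(e)$, and let $\theta$ be the value of a min-max spanning tree for $w'$. The edges of weight at most $\theta$ connect $G$, so condition (1) holds if and only if $w'(F)\le\theta$. Equivalently, some cut $S$ has $w'(e)\ge w'(F)$ for all $e\in\delta(S)$.

Suppose $d_t(S)<M$. Then \eqref{eq:sol} satisfies (2), because $p_t\ge\underline w$ and no edge of $\delta(S)$ has capacity $M$. It satisfies (1), because $w^*(e)\ge p_t\ge w^*(F)$ on $\delta(S)$. Its cost is $a_t+d_t(S)$.

Conversely, let $w'$ be feasible, with a cut $S$ as above. By (2), $w'(F)\ge p_1$. Take the largest $t$ with $p_t\le w'(F)$. If $e\in F$ and $w(e)>p_t$, then $w(e)$ occurs in the list, so $w(e)>w'(F)$ and $e$ was lowered. If $e\in\delta(S)$ and $w(e)<p_t$, then $e$ was raised to at least $p_t$, so $d_t(e)=c(e)$. Thus $d_t(S)<M$, and $w'$ costs at least $a_t+d_t(S)$.
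\end{proof}

We have $d_1\le\dots\le d_k$. A \emph{change} is a pair $(t,e)$ with $d_t(e)\ne d_{t-1}(e)$. Each edge has at most two changes. Sorting and binary search give $d_1$, the list of changes and all the $a_t$ in $O(m\log n)$ time. It remains to find a minimum cut for every $d_t$.

A circular order \emph{displays} a set if the elements of the set are consecutive. We use the following result.

\begin{theorem}[{\cite[Theorem 1.2, and Theorem 1.4 with $g=7/6$]{Sun}}]\label{thm:sun}
Consider a graph with at least two vertices, nonnegative real capacities and minimum cut value $\mu>0$. In deterministic linear time, using only additions, subtractions and comparisons of reals, one can compute $\mu$ and at most two circular orders of the vertices such that every cut of capacity at most $7\mu/6$ is displayed by one of them.
\end{theorem}

Gholami et al.\ \cite{GH} had earlier obtained a constant number of orders for the factor $1+10^{-9}$. Any fixed factor above $1$ would serve, after adjusting the constants in the next section.

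\section{Candidate orders for the minimum cuts}\label{sec:orders}

We group the indices by the scale of $\lambda_t$ and find a few circular orders for each group. Let $\beta_t$ be the largest number such that the edges with $d_t(e)\ge\beta_t$ connect $G$. Clearly $\beta_1\le\dots\le\beta_k$.

\begin{lemma}\label{lem:beta}
We have $\beta_t\le\lambda_t\le m\beta_t$. In $\Ot(m+nk)$ total time one can compute, for all $t$, the value $\beta_t$, a maximum spanning tree $T_t$ for $d_t$, and a minimum cut whenever $\beta_t=0$.
\end{lemma}

\begin{proof}
The lightest edge of $T_t$ has capacity $\beta_t$. Every cut contains an edge of $T_t$, and all edges in the fundamental cut of the lightest edge have capacity at most $\beta_t$. This proves the inequalities, and gives a cut of capacity $0$ when $\beta_t=0$.

Compute $T_1$ directly. For $t>1$, consider an edge outside $T_{t-1}$ that does not change at $t$. Its ends are joined in $T_{t-1}$ by edges whose capacities are at least its own, and this remains true under $d_t$. So we may compute $T_t$ from $T_{t-1}$ and the edges that change at $t$. These graphs have at most $nk+2m$ edges in total.
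\end{proof}

From now on we ignore the indices with $\beta_t=0$. Divide the others into \emph{stages} $1,\dots,\sigma$ as follows. Stage $s$ starts at the first unused index $t_s$. Put $B_s=\beta_{t_s}$, and end the stage at the last index $t'_s$ with $\beta_{t'_s}<2B_s$. Thus $B_{s+1}\ge2B_s$. Define the \emph{heavy} and the \emph{active} edges of stage $s$ by
\[
H_s=\{e: d_{t_s}(e)\ge 2mB_s\},\qquad
A_s=\{e\notin H_s: d_{t'_s}(e)\ge B_s/(20m)\}.
\]
Let $\PP_s$ be the partition of $V$ into the components of $(V,H_s)$.

\begin{lemma}\label{lem:active}
We have $\sum_s|A_s|=O(m\log n)$. All the sets $A_s$ and partitions $\PP_s$ can be computed in $\Ot(m+nk)$ time.
\end{lemma}

\begin{proof}
Fix an edge $e$. Its capacity is nonconstant in at most two stages, which we test directly. Every other stage lies in one of at most three index intervals on which the capacity has a constant value $x$. For such a stage, $e\in A_s$ if and only if $x/(2m)<B_s\le20mx$. Since $B_s$ at least doubles, these stages form a run of length $O(\log n)$, which binary search finds. Finally, $\PP_s$ is obtained in $O(n)$ time from the edges of $T_{t_s}$ of capacity at least $2mB_s$.
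\end{proof}

\begin{theorem}\label{thm:orders}
In $\Ot(m+nk)$ total time one can compute, for every stage $s$, a set $\OO_s$ of $O(\log n)$ circular orders of $\PP_s$ with the following property. For every $t$ in stage $s$, every minimum cut for $d_t$ is a union of parts of $\PP_s$ and is displayed by an order in $\OO_s$.
\end{theorem}

\begin{proof}
Let $t$ be in stage $s$. Since $\lambda_t\le m\beta_t<2mB_s$, no heavy edge crosses a minimum cut for $d_t$. Such a cut is therefore a union of parts, and $|\PP_s|\ge2$.

Let $K_s=(V,A_s)/\PP_s$, and let $\mu_t$ be its minimum cut value under $d_t$. Then $\mu_t$ is nondecreasing within the stage, and $\mu_t\le\lambda_t$. Every cut of $G$ that is a union of parts is crossed by an edge of capacity at least $B_s$. This edge is not heavy, so it is active. Hence $K_s$ is connected and $\mu_t\ge B_s$. The edges that are neither heavy nor active have total capacity at most $B_s/20$. Together these facts give
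\begin{equation}\label{eq:mu}
B_s\le\mu_t<2mB_s,\qquad \lambda_t\le\mu_t+\tfrac1{20}B_s\le\tfrac{21}{20}\mu_t .
\end{equation}

Choose \emph{checkpoints} in the stage. The first is $t_s$. After a checkpoint $q$, the next is the first $t$ in the stage with $\mu_t>\frac{11}{10}\mu_q$, if there is one. By \eqref{eq:mu} there are $O(\log n)$ checkpoints. For each checkpoint $q$, apply Theorem \ref{thm:sun} to $K_s$ with capacities $d_q$, and put the resulting orders in $\OO_s$.

Let $S$ be a minimum cut for $d_t$, and let $q$ be the last checkpoint with $q\le t$. As $d_q\le d_t$, the capacity of $S$ in $K_s$ under $d_q$ is at most
\[
\lambda_t\le\tfrac{21}{20}\cdot\tfrac{11}{10}\,\mu_q<\tfrac76\,\mu_q .
\]
So an order in $\OO_s$ displays $S$.

By Theorem \ref{thm:sun}, one value $\mu_t$ costs $\Ot(|A_s|)$ time. Each checkpoint is found by binary search with $O(\log n)$ such values. Lemma \ref{lem:active} now gives the time bound.
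\end{proof}

Neighboring stages have similar partitions, in the following amortized sense. For a run $J$ of consecutive stages, let $\PP_J$ be the coarsest common refinement of the partitions $\PP_s$, $s\in J$. The common refinement of two partitions can be computed in $O(n)$ time by radix sorting.

\begin{lemma}\label{lem:refine}
There are numbers $z_s\ge0$ with $\sum_s z_s=O(m\log n)$ such that $|\PP_J|\le\sum_{s\in J}z_s$ for every run $J$.
\end{lemma}

\begin{proof}
Put $H_0=\emptyset$ and $z_s=|\PP_s|+|H_{s-1}\setminus H_s|$. Let $s_0$ be the first stage of $J$. The set $\bigcap_{s\in J}H_s$ arises from $H_{s_0}$ by deleting at most $\sum_{s\in J}|H_{s-1}\setminus H_s|$ edges, and each deletion adds at most one component. The resulting components refine every $\PP_s$ with $s\in J$. This proves the bound on $|\PP_J|$.

Since $K_s$ is connected, $|\PP_s|\le|A_s|+1$. Since $B_s$ increases, an edge can enter $H_s$ at a stage $s\ge2$ only through a change of its capacity. Each edge therefore leaves at most three times. Thus $\sum_sz_s\le\sum_s|A_s|+k+3m=O(m\log n)$.
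\end{proof}

\section{Algorithms for \PI}\label{sec:alg}

By Theorem \ref{thm:orders}, it suffices to search a few orders for each index. We study this restricted problem first. All capacities below are exact and include every edge of $G$.

\subsection{Minimum cut restricted to an order}

\begin{definition}
Let $t$ be an index and let $(Q_1,\dots,Q_N)$ be an ordered partition of $V$ with $N\ge2$. Put $X_0=\emptyset$ and $X_i=Q_1\cup\dots\cup Q_i$. The \textbf{restricted problem} is to minimize
\[
f(i,j)=d_t(X_j\setminus X_i)\qquad\text{over } 0\le i<j\le N-1 .
\]
\end{definition}

Suppose a partition $\QQ$ refines $\PP_s$. We \emph{expand} an order of $\OO_s$ to $\QQ$ by cutting the circle open anywhere and replacing each part by its subparts, listed in any order. If the circular order displays a cut, then the side of that cut avoiding $Q_N$ has the form $X_j\setminus X_i$ with $j\le N-1$. Hence, for $t$ in stage $s$, the best solution of the restricted problems on the expansions of the orders in $\OO_s$ is a minimum cut for $d_t$.

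Let $L_t$ be the $n\times n$ Laplacian matrix of $d_t$, and let $\chi(X)$ be the indicator vector of $X$. Then $d_t(X)=\chi(X)^{\top}L_t\chi(X)$. Define
\[
\Lambda(Q,Q')=\chi(Q)^{\top}L_t\chi(Q'),\qquad \Gamma(i,j)=\chi(X_i)^{\top}L_t\chi(X_j).
\]
The table $\Lambda$ depends on the partition but not on its order. An edge of capacity $x$ between distinct parts $Q,Q'$ adds $x$ to $\Lambda(Q,Q)$ and $\Lambda(Q',Q')$, and adds $-x$ to $\Lambda(Q,Q')$ and $\Lambda(Q',Q)$. An edge inside a part adds nothing. We keep the nonzero entries in a balanced search tree. So $\Lambda$ is built in $\Ot(m)$ time, and a lookup or a change costs $O(\log n)$.

The function $\Gamma$ is symmetric, and bilinearity gives
\begin{align}
f(i,j)&=\Gamma(i,i)+\Gamma(j,j)-2\Gamma(i,j) &&(i<j),\label{eq:f}\\
\Gamma(i,j)&=\Gamma(i-1,j)+\Gamma(i,j-1)-\Gamma(i-1,j-1)+\Lambda(Q_i,Q_j) &&(i,j\ge1).\label{eq:rec}
\end{align}
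The next lemma is the monotonicity used in \cite{MN}.

\begin{lemma}\label{lem:mono}
Let $R,C\subseteq\{0,\dots,N-1\}$ be intervals with $\max R<\min C$. For $i\in R$, let $j(i)$ be the smallest minimizer of $f(i,\cdot)$ on $C$. Then $j(i)$ is nonincreasing in $i$.
\end{lemma}

\begin{proof}
For $i<i'$ in $R$ and $j<j'$ in $C$, equation \eqref{eq:f} gives
\[
f(i,j)+f(i',j')-f(i,j')-f(i',j)=-2\,\chi(X_{i'}\setminus X_i)^{\top}L_t\,\chi(X_{j'}\setminus X_j)\ge0,
\]
because the two sets are disjoint and $L_t$ is nonpositive off the diagonal. If $j=j(i)<j'=j(i')$, then $f(i,j)\le f(i,j')$ and $f(i',j')<f(i',j)$. The left side would be negative, a contradiction.
\end{proof}

Our first method handles a whole stage, provided that its quotient graph is available.

\begin{lemma}\label{lem:direct}
Suppose stage $s$ has $k_s$ indices and $\Delta_s$ changes. Given $G/\PP_s$ with capacities $d_{t_s}$ as a list of $m_s$ edges, one can find minimum cuts for all indices of the stage in $\Ot(m_s+\Delta_s+nk_s)$ time.
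\end{lemma}

\begin{proof}
Treat each order of $\OO_s$ separately, expanded to $\PP_s$ itself. The values $\Gamma(i,j)$ are the two-dimensional prefix sums of $\Lambda$. Maintain them in a two-dimensional Fenwick tree \cite{Fen} whose nonzero entries are stored in a balanced search tree. Inserting an edge, applying a change and evaluating $f$ by \eqref{eq:f} each take $O(\log^3n)$ time.

For an index $t$, split $\{0,\dots,N-1\}$ into a lower half $R$ and an upper half $C$. Scan the middle row $i$ of $R$ to find $j(i)$. By Lemma \ref{lem:mono}, the earlier rows need only the columns $j\ge j(i)$, and the later rows only the columns $j\le j(i)$. Recursing in this way minimizes $f$ on $R\times C$ with $O(N\log N)$ evaluations. The pairs inside $R$ and inside $C$ are treated by splitting again. Each index thus needs $O(N\log^2N)$ evaluations, and $N\le n$.
\end{proof}

Building the quotients of all $\sigma$ stages may cost $n^3$ on a dense graph. Our second method avoids building them. Let $r\ge1$ be an integer, and put
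\[
g=\lceil N/r\rceil,\qquad \rho=\lceil (N-1)/g\rceil\le r,\qquad h_x=\min\{xg,N-1\}\quad(0\le x\le\rho).
\]
The numbers $0=h_0<\dots<h_\rho=N-1$ are the \emph{marks}. For $1\le x\le y\le\rho$, the \emph{cell} $(x,y)$ is the set of integer pairs in $[h_{x-1},h_x]\times[h_{y-1},h_y]$. The \emph{segment matrix} $Y$ is the $n\times\rho$ matrix whose $x$th column is $\chi(X_{h_x}\setminus X_{h_{x-1}})$. Each row of $Y$ contains at most one $1$.

Algorithm \ref{alg:cells} uses the product $L_tY$ to select $O(\rho\log n)$ of the $\Theta(\rho^2)$ cells.

\begin{algorithm}[htbp]
\caption{Algorithm for the restricted problem.}\label{alg:cells}
\begin{algorithmic}[1]
\REQUIRE The ordered partition, the integer $r$, the table $\Lambda$ and the product $L_tY$.
\ENSURE A pair $i<j$ minimizing $f$.
\STATE Compute $\Gamma(h_x,j)$ for all $x$ and $j$, and $\Gamma(i,i)$ for all $i$;
\STATE Call \textsc{Select}$(1,\rho)$;
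\RETURN the best pair $i<j$ lying in a selected cell.
\item[] \textbf{Procedure} \textsc{Select}$(\alpha,\gamma)$, which does nothing if $\alpha>\gamma$:
\STATE $\nu\gets\lfloor(\alpha+\gamma)/2\rfloor$;
\STATE Select the cells $(x,\nu)$ for $\alpha\le x\le\nu$, and $(\nu,y)$ for $\nu<y\le\gamma$;
\IF{$\alpha<\nu<\gamma$}
\FOR{$x=\alpha-1$ \TO $\nu-1$}
\STATE $j_x\gets$ the smallest minimizer of $f(h_x,\cdot)$ on $[h_\nu,h_\gamma]$;
\STATE $y_x\gets$ the least $y>\nu$ with $h_y\ge j_x$;
\ENDFOR
\STATE Select the cells $(x,y)$ with $\alpha\le x<\nu$ and $y_x\le y\le y_{x-1}$;
\ENDIF
\STATE Call \textsc{Select}$(\alpha,\nu-1)$ and \textsc{Select}$(\nu+1,\gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cells}
Given $\Lambda$ and $L_tY$, Algorithm \ref{alg:cells} solves the restricted problem in $\Ot(rn+N^2/r)$ time.
\end{lemma}

\begin{proof}
We first prove correctness. Let $(i,j)$ be an optimal pair. It lies in a cell $(x,y)$ with $x\le y$, and some call has $\alpha\le x\le\nu\le y\le\gamma$. If $\nu\in\{x,y\}$, that call selects the cell. Otherwise $x<\nu<y$. Apply Lemma \ref{lem:mono} to $R=[h_{\alpha-1},h_{\nu-1}]$ and $C=[h_\nu,h_\gamma]$. The pair $(i,j(i))$ is also optimal. Since $h_{x-1}\le i\le h_x$,
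\[
h_{y_x-1}\le j_x\le j(i)\le j_{x-1}\le h_{y_{x-1}} .
\]
So $(i,j(i))$ lies in a selected cell.

Next we count the selected cells. Consider a call with $q=\gamma-\alpha+1$. Its first selection takes $q$ cells. The numbers $y_x\in(\nu,\gamma]$ are nonincreasing by Lemma \ref{lem:mono}, so its second selection takes $\sum_{x=\alpha}^{\nu-1}(y_{x-1}-y_x+1)\le q$ cells. The ranges on one level of the recursion are disjoint. Hence $O(\rho\log n)$ cells are selected in all.

Finally we bound the time. Summing the columns of $L_tY$ gives the vectors $L_t\chi(X_{h_x})$. Their prefix sums along the order give all the values $\Gamma(h_x,j)=\Gamma(j,h_x)$, in $O(rn)$ time. The first row and the first column of every cell are now known, so \eqref{eq:rec} computes $\Gamma$ on any one cell in $O(g^2\log n)$ time. Doing this for the $\rho$ cells $(x,x)$ gives all the values $\Gamma(i,i)$. After that, \eqref{eq:f} gives $f$ in constant time on marked rows and on computed cells.

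A call scans $O(q^2g)$ entries of marked rows, so one level scans $O(\rho^2g)$ entries. The selected cells cost $\Ot(\rho g^2)$. As $\rho g\le2N$, we have $\rho^2g\le2rn$ and $\rho g^2\le2N(N/r+1)$. The bound follows.
\end{proof}

It remains to compute the products $L_tY$. The matrix $L_t$ varies with $t$, but there are at most $2m$ changes in total, and each affects only four entries of a product.

\begin{lemma}\label{lem:batch}
Let $1\le r\le k$. Suppose that each index $t$ comes with $O(\log n)$ segment matrices $Y$, each with at most $r$ columns. All the products $L_tY$ can be computed in $\Ot(rn^2k^{\tau-2}+km/r)$ total time.
\end{lemma}

\begin{proof}
Let $U(t)\le2m$ be the number of changes up to index $t$. Group the indices by the value of the pair $(\lfloor rt/k\rfloor,\lfloor rU(t)/m\rfloor)$. Both coordinates are nondecreasing in $t$, so there are at most $3r+1$ groups, and each is an interval. A group has at most $\lceil k/r\rceil\le2k/r$ indices, and fewer than $m/r$ changes occur in it after its first index $t_0$.

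The segment matrices of one group have $O(k\log n)$ columns altogether. Write down $L_{t_0}$ and multiply it by all these columns, using $k\times k$ blocks. This takes $\Ot((n/k)^2k^\tau)$ time per group, and $\Ot(rn^2k^{\tau-2})$ in total.

Now use $L_tY=L_{t_0}Y+(L_t-L_{t_0})Y$. Each change contributes four entries to $L_t-L_{t_0}$. Each of these affects at most one entry of the product, because a row of $Y$ has at most one $1$. So the corrections cost $O(1+m/r)$ per segment matrix, and $\Ot(k+km/r)$ in total.
\end{proof}

\subsection{Algorithm for \PI}

Applying Lemmas \ref{lem:cells} and \ref{lem:batch} to the partition into single vertices already gives the first bound in \eqref{eq:main}. For the second bound we use the coarser partitions $\PP_J$. When $m$ or $k$ is small, these partitions suffice without any matrix product.

\begin{lemma}\label{lem:sparse}
Given the output of Theorem \ref{thm:orders}, minimum cuts for all indices in all stages can be found in $\Ot(nk+m\min\{\sigma,\sqrt m\})$ time.
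\end{lemma}

\begin{proof}
Build a balanced binary tree on the stages, and identify each node with its run $J$. Compute all the partitions $\PP_J$ from the leaves upward in $O(nk)$ time. Let $G_J$ be $G/\PP_J$ with the capacities at the first index of $J$. By Lemma \ref{lem:refine}, it has at most
\[
\min\{m,|\PP_J|^2\}\le\sqrt m\,|\PP_J|\le\sqrt m\sum_{s\in J}z_s
\]
edges. There are fewer than $2\sigma$ nodes, and the runs on each of the $O(\log n)$ levels are disjoint. So the graphs $G_J$ have $\Ot(m\min\{\sigma,\sqrt m\})$ edges in total.

Compute the graph at the root from $G$. If $J'$ is a child of $J$, then $\PP_J$ refines $\PP_{J'}$. We therefore obtain $G_{J'}$ from $G_J$ by applying the changes between their first indices, mapping the ends of the edges to $\PP_{J'}$, and merging by sorting. Each level processes $O(m)$ changes. At the leaves, apply Lemma \ref{lem:direct}.
\end{proof}

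In the remaining cases we fix an integer $b\le n$ and divide the stages into \emph{blocks} from left to right. If the first unused stage $s$ has $|\PP_s|>b$, it forms a \emph{large} block by itself. Otherwise it starts a \emph{small} block $J$, which is extended as long as $|\PP_J|\le b$. This takes $O(nk)$ time.

Any two consecutive blocks $J,J'$ satisfy $|\PP_{J\cup J'}|>b$. By Lemma \ref{lem:refine}, there are $\Ot(1+m/b)$ blocks. If $b=n$, there is at most one. The complete method is Algorithm \ref{alg:main}.

\begin{algorithm}[htbp]
\caption{Algorithm for \PI.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An instance $(G,F,w,c,l,u)$.
\ENSURE An optimal solution and its cost, or a report of infeasibility.
\STATE Compute the $p_t$, the $a_t$, $d_1$ and the changes;
\STATE Settle the indices with $\beta_t=0$, and compute the stages, the $\PP_s$ and the $\OO_s$;
\STATE $\Phi\gets\lceil nk^{(\tau-1)/2}\rceil$;
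\IF{$m\le n\sqrt\Phi$ and $\min\{k,\sqrt m\}\le\sqrt\Phi$}
\STATE Find the remaining minimum cuts by Lemma \ref{lem:sparse};
\ELSE
\STATE $b\gets\min\{n,\lceil m/\sqrt\Phi\rceil\}$ and $r\gets\lceil bk/\Phi\rceil$; form the blocks;
\STATE For each $t$ in a small block $J$, expand the orders of its stage to $\PP_J$ and form their segment matrices $Y$;
\STATE Compute all the products $L_tY$ by Lemma \ref{lem:batch};
\FOR{each block $J$}
\IF{$J$ is large}
\STATE Build its quotient graph from $G$ and apply Lemma \ref{lem:direct};
\ELSE
\STATE Build $\Lambda$ for $\PP_J$ at the first index of $J$;
\STATE For each index $t$ of $J$ in turn, bring $\Lambda$ up to date, run Algorithm \ref{alg:cells} on each expansion, and keep the best cut;
\ENDIF
\ENDFOR
\ENDIF
\RETURN the answer given by Theorem \ref{thm:red}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and choose $\tau<\omega+\varepsilon$. On simple connected graphs with arbitrary real data, Algorithm \ref{alg:main} is a deterministic strongly polynomial algorithm for \PI. With $k=|F|+1$, it uses
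\[
O\bigl(n^{\varepsilon}\min\{n^2k^{(\omega-1)/2},\ nk+mn^{1/2}k^{(\omega-1)/4}\}\bigr)
\]
operations. In particular, $\omega\le9/4$ gives $O(n^\varepsilon\min\{n^{21/8},\,n^2+mn^{13/16}\})$.
\end{theorem}

\begin{proof}
Since $n\le\Phi\le nk$ and $b\le n$, we have $1\le r\le k$, as Lemma \ref{lem:batch} requires. Theorem \ref{thm:orders} and Lemmas \ref{lem:beta} and \ref{lem:direct}--\ref{lem:sparse} show that both branches find a minimum cut for every $d_t$. The output is then correct by Theorem \ref{thm:red}.

We claim that the running time is
\begin{equation}\label{eq:phi}
\Ot\bigl(\min\{n\Phi,\ nk+m\sqrt\Phi\}\bigr).
\end{equation}
The steps outside the two branches take $\Ot(m+nk)$ time, which is within this bound. As $\sigma\le k$, the first branch takes $\Ot(nk+m\sqrt\Phi)$ time by Lemma \ref{lem:sparse}. In that branch $m\sqrt\Phi\le n\Phi$, and always $nk\le n\Phi$. So \eqref{eq:phi} holds.

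Consider the second branch. We first check that
\begin{equation}\label{eq:b}
b^2\ge m\qquad\text{and}\qquad bk\ge\Phi .
\end{equation}
This is clear if $b=n$. If $b<n$, then $m\le n\sqrt\Phi$, so the branch was entered because $k>\sqrt\Phi$ and $m>\Phi$. Then $b\ge m/\sqrt\Phi>\sqrt m>\sqrt\Phi$, and \eqref{eq:b} follows. In particular, $bk/\Phi\le r\le2bk/\Phi$. The work consists of three parts.
\begin{enumerate}
\item[(1)] The products cost $\Ot(rn^2k^{\tau-2}+km/r)$ by Lemma \ref{lem:batch}. Here $rn^2k^{\tau-2}\le r\Phi^2/k\le2b\Phi$ and $km/r\le kb^2/r\le b\Phi$.
\item[(2)] The $O(k\log n)$ runs of Algorithm \ref{alg:cells} have $N\le b$, so they cost $\Ot(krn+kb^2/r)$ by Lemma \ref{lem:cells}. As $krn\le rn^2k^{\tau-2}$, this is $\Ot(b\Phi)$ by the inequalities in (1).
\item[(3)] The tables and the large blocks cost $\Ot(m)$ per block and a further $\Ot(m+nk)$ in total, by Lemma \ref{lem:direct}. We have $m\le b^2\le b\Phi$ and $nk\le krn\le 2b\Phi$. If $b=n$, there is at most one block. Otherwise $b\ge m/\sqrt\Phi$, and the blocks cost $\Ot(m+m^2/b)=\Ot(b\Phi)$.
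\end{enumerate}
The branch therefore takes $\Ot(b\Phi)$ time. In this branch $m>n\sqrt\Phi$ or $m>\Phi$, so $m/\sqrt\Phi\ge1$ and $b\le\min\{n,2m/\sqrt\Phi\}$. This proves \eqref{eq:phi}. The stated bound follows from $\Phi=O(n^{1+\varepsilon/2}k^{(\omega-1)/2})$.

Finally, we bound the size of the numbers. Outside the calls to Theorem \ref{thm:sun}, every real value computed is a linear form in the input numbers, with rational coefficients of $O(\log n)$ bits. Each such call makes $O(m)$ additions and subtractions, which lengthen the coefficients by $O(m)$ bits. It returns only orders and a cut value. Hence, on rational input, all numbers have polynomial length, and the algorithm is strongly polynomial.
\end{proof}

\begin{remark}
The cut computations use only that $0\le d_1\le\dots\le d_k$, that $k\le n$, and that each edge changes at most twice. So \eqref{eq:main} bounds the time to find minimum cuts for all members of any such sequence on a simple connected graph.
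\end{remark}

\begin{remark}
Matrix products are needed only when the costs span many scales. Every $B_s$ lies between $\min c$ and $M$. If $\max c/\min c\le n^{O(1)}$, then $\sigma=O(\log n)$, and Lemma \ref{lem:sparse} takes $\Ot(m+nk)$ time.
\end{remark}

A small example shows why the search must use the edges ignored in Section \ref{sec:orders}. Let $G$ be the complete graph on $v_1,\dots,v_4$, with $l\equiv2$ and $u\equiv5$. The four edges of the cycle $v_1v_2v_3v_4$ have weight $2$ and cost $1000$. The edge $v_1v_3$ has weight $0$ and cost $2$. The forest is the single edge $v_2v_4$, with weight $3$ and cost $2001$. Then $p_1=1$ and $p_2=3$.
\begin{itemize}
\item For $t=1$ we have $\beta_1=\lambda_1=0$ and $a_1=2001$.
\item For $t=2$ we have $\beta_2=1000$ and $a_2=0$. No edge is heavy, and the active edges are those of the cycle. The cycle has six minimum cuts, each of capacity $2000$, and the order $v_1,v_2,v_3,v_4$ displays them all.
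\item In $G$, the exact values are $f(1,2)=f(0,3)=2000$, while the other four equal $2002$.
\end{itemize}
An optimal solution raises $v_1v_2$ and $v_2v_3$ to $3$, at cost $2000$. Choosing one of the other four minimum cuts of the cycle would have made $t=1$ appear better.

\section{Conclusion}\label{sec:con}

On simple graphs, \PI\ can be solved by a deterministic strongly polynomial algorithm in $O(n^{(\omega+3)/2+\varepsilon})$ arithmetic operations for every fixed $\varepsilon>0$. With $\omega\le9/4$, the exponent falls to $21/8+\varepsilon$, compared with $4$ in \cite{DLK} and $3$ with linear-time minimum cuts. We prove no lower bound. We leave open whether the exponent $(\omega+3)/2$ can be reduced, and whether a subcubic strongly polynomial bound is possible without fast matrix multiplication.

\end{document}
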